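# On leafless tours and the limits of the Carr–Vempala reduction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Carr and Vempala conjectured that 4/3 times each of their "ultra-fundamental" extreme points of the Held-Karp relaxation is a convex combination of leafless tours. They showed that this would give an integrality gap of 4/3 for the asymmetric TSP. That gap is now known to be at least 2, and we ask what survives when 4/3 is replaced by another constant. Taking a leaf to be a vertex with a single neighbor, we prove that the best constant in the conjecture lies between 3/2 and 1.854. It is therefore strictly larger than the symmetric integrality gap and strictly smaller than the asymmetric one. We also show that the reduction fails immediately above 4/3: some ultra-fundamental points have leafless ratio at most 4/3 + ε and directed ratio at least 2 − ε.

## 1. Introduction

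The Held-Karp relaxation [7] is the standard lower bound for both the symmetric and the asymmetric metric Traveling Salesman Problem (STSP and ATSP). Neither integrality gap is known. The symmetric gap σ\* is conjectured to be 4/3. Wolsey [10] proved σ\* ≤ 3/2, and Karlin, Klein and Oveis Gharan [8] proved σ\* < 3/2. The asymmetric gap α\* is at least 2, by a construction of Charikar, Goemans and Karloff [3].

Carr and Vempala [2] connected the two problems through *leafless* tours. Their Conjecture 3 says that (4/3)x is a convex combination of leafless tours for every x in a class of extreme points called *ultra-fundamental*. Their Theorem 14 turns such a combination into a combination of directed tours. Together with [3], this refutes the conjecture. It gives no explicit improvement on the constant, however, because the argument applies at exactly 4/3. Carr and Vempala close their paper by pointing to this restriction as unexplained.

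In this paper we study the conjecture and the reduction at other constants. A leaf is a vertex with only one neighbor (Section 1.1 compares this with the wording in [2]). Let λ\* be the best constant in the leafless conjecture. Our first result is

$$\sigma^*\;<\;\frac32\;\le\;\lambda^*\;\le\;\frac32+\frac{\sqrt2}{4}\;<\;2\;\le\;\alpha^*,$$

where the two bounds on λ\* are new. Thus the three constants that would have coincided under the conjecture are all different. The lower bound comes from a point on eight vertices. It shows that any rounding within the support that beats Wolsey's bound must sometimes produce leaves.

Our second result is that the reduction has no approximate version. For every ε > 0 we construct a half-integral ultra-fundamental point that rounds to leafless tours within 4/3 + ε, but cannot be rounded to directed tours within less than 2 − ε. The number 4/3 is where the reduction of [2] takes effect, and 2 is the worst directed ratio of any half-integral point. The main tool is a ladder in which a tour can change its direction at a random rung.

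We also find a form of the conjecture that is *equivalent* to the 4/3 conjecture. Over ultra-fundamental points whose Hamilton cycle of fractional edges has all values within τ of an integer, the best leafless constant tends to σ\* as τ → 0.

Section 2 develops the tools, Section 3 bounds the leafless ratio, and Section 4 treats the reduction.

### 1.1. Three ratios

Let Q be the set of edge vectors x ≥ 0 with x(δ(S)) ≥ 2 for every nonempty proper vertex set S. The STSP relaxation adds the equations x(δ(v)) = 2. The ATSP relaxation consists of the arc vectors x ≥ 0 with indegree and outdegree 1 at every vertex and with x(δ⁺(S)) ≥ 1 for all such S.

A *tour* is a connected spanning multigraph with even degrees. A *directed tour* is a connected spanning directed multigraph in which indegree equals outdegree at each vertex. We identify tours with their multiplicity vectors, and convex combinations with random tours. Define

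- σ(x), the least r such that E[K] ≤ rx for some random tour K;
- λ(x), the same quantity for leafless tours;
- α(x), the same quantity for directed tours, when x is a point of the ATSP relaxation.

By the characterization of integrality gaps in [2, Section 2] (see also Goemans [6]), σ\* and α\* are the suprema of σ and α over the extreme points of the two relaxations. Moreover, σ(y) ≤ σ\* for every y ∈ Q.

To bound a ratio from below, it suffices to give a nonnegative linear function that is large on every admissible tour. Contracting vertex sets cannot increase σ or α.

Adding two copies of an edge never creates a leaf, so requiring E[K] = rx would not change λ. Removing two copies of an edge used at least three times does not create a leaf either. We may therefore assume that undirected tours use each edge at most twice.

For such tours our definition of leafless agrees with that of [2], which asks that each vertex of degree 2 have two neighbors. Read literally, that wording also admits a vertex attached by four copies of one edge. The proof of Lemma 7 in [2] treats this as excluded, and we exclude it too. Our upper bounds hold under either reading. Section 5 gives a smaller lower bound for the permissive one.

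## 2. Fundamental points and their gadgets

**Definition 1 ([2]).** A *fundamental point* is an extreme point x of the STSP relaxation whose support is a cubic graph, made up of a perfect matching M of 1-edges and a Hamilton cycle F of fractional edges.

The values on F alternate between t and 1 − t, where t = t(x) ≤ 1/2. We call the two perfect matchings of F *light* and *heavy* accordingly, choosing the names arbitrarily if t = 1/2.

The *ultra-fundamental point* x̂ is obtained by replacing each uv ∈ M with a gadget. The gadget has two triangles abc and a′b′c′ of 1/2-edges, and four paths of 1-edges. The *outer* paths join u to a and a′ to v. The *inner* paths join b to b′ and c to c′. These paths are long in [2]; we only need each to have at least three edges. We put λ\* = sup λ(x̂), taken over all ultra-fundamental points.

Call x *orientable* if its support is bipartite, with classes V⁻ and V⁺. Directing M from V⁻ to V⁺ and F from V⁺ to V⁻ gives a fundamental ATSP extreme point x^A. Replacing its 1-arcs with the directed gadgets of [2] gives an ultra-fundamental ATSP point x̂^A, whose undirected version is x̂.

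The first lemma lets us recognize fundamental points.

**Lemma 1.** *Let a simple cubic graph be the union of a perfect matching M and a Hamilton cycle F. Let x be 1 on M and alternately t and 1 − t on F, with 0 < t ≤ 1/2. Suppose that*

*(i) every cut disjoint from M has value at least 2, and*

*(ii) some cut of value 2 lies within one perfect matching of F.*

*Then x is a fundamental point.*

*Proof.* If a cut contains uv ∈ M, move v to the side of u. This removes value 1 from the cut and adds at most 1. Repeating, we reach either a cut disjoint from M or a cut around one vertex. So x is feasible.

Suppose x is the average of two feasible points. Both vanish outside the support of x and equal 1 on M. By the degree equations, each is determined by its value on one edge of F. The cut in (ii) is tight for both, which fixes that value. □

**Lemma 2.** *In a tour of x̂, the edges of a 1-path have multiplicities of the same parity, and at most one of them is absent. The two outer paths of a gadget have the same parity. If they are odd, then one inner path is even.*

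*Consequently, if the tour uses each 1-edge once or twice, the outer paths have a common multiplicity μ, the inner paths have multiplicities μ′ and μ″, and*

$$\mu+\mu'+\mu''\ge4. \tag{1}$$

*Proof.* A tour crosses every cut a positive even number of times. Apply this to a subpath, to the set of new vertices of the gadget, and to the triangle abc. □

A leafless tour of x̂ contains every 1-edge, since each 1-edge has an end of degree 2 in the support. The next lemma transfers upper bounds from x to x̂.

**Lemma 3.** *Let K be a random tour in the support of a fundamental point x. Suppose that E[K_e] ≤ r x_e for e ∈ F. Suppose also that each e ∈ M is used once or twice, the latter with probability p_e, where*

$$3-2r\le p_e\le r-1.$$

*Then K extends to a random tour K̂ with the same leaves and with E[K̂] ≤ r x̂.*

*Proof.* Fix e ∈ M. Write p = p_e and s = max(0, 1 − p − r/2). When e is doubled, use the first row of the table below. When e is single, choose between the other two rows so that the overall probabilities are as shown.

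| probability | outer paths | b–b′ | c–c′ | ab | ac | bc |
|---|---|---|---|---|---|---|
| p | 2 | 1 | 1 | 1 | 1 | 0 |
| 1 − p − s | 1 | 2 | 1 | 1 | 0 | 1 |
| s | 1 | 2 | 1 | 2 | 1 | 0 |

Use the same pattern on a′b′c′. Then, with probability 1/2, exchange the roles of b, b′ and c, c′. In every case the gadget is connected, and each new vertex has even degree and at least two neighbors.

The outer paths have mean multiplicity 1 + p ≤ r. The inner paths have mean (3 − p)/2 ≤ r. The edge bc has mean 1 − p − s ≤ r/2. Each of ab and ac has mean

$$\frac{1+p}{2}+s=\max\left(\frac{1+p}{2},\frac{3-p-r}{2}\right)\le\frac r2 .\qquad\square$$

## 3. The leafless ratio

### 3.1. Lower bounds

Let W be the Wagner graph, with vertex set ℤ₈, cycle F = {{i, i+1}} and matching M = {{i, i+4}}. Let w be 1 on M and 1/2 on F. Contracting M gives a 4-cycle with doubled edges, so Lemma 1(i) holds. The cut around {0, 1, 4, 5} satisfies (ii). Hence w is fundamental.

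**Lemma 4.** *If a multiset of edges of F meets every vertex of W and is a tour of W/M, then it has at least six edges.*

*Proof.* Since W/M is bipartite, the number of edges is even. Meeting eight vertices takes at least four edges, and four suffice only if they form a perfect matching of F. Both perfect matchings of F are disconnected in W/M. □

**Theorem 1.** *We have λ(ŵ) = 3/2. On the other hand, (4/3)ŵ dominates a convex combination of tours with at most one leaf each.*

*Proof.* Each vertex of W has exactly one neighbor in its gadget. A leafless tour of ŵ must therefore use an edge of F at that vertex. Contracting each gadget together with its two ends gives a tour of W/M. By Lemma 4 the tour uses at least six edges of F, whereas w(F) = 4. So λ(ŵ) ≥ 3/2.

For the reverse inequality, take M, a uniformly random perfect matching of F, and two copies of a uniformly random edge of the other matching. This is a leafless tour, and each edge of F has mean 3/4. Apply Lemma 3 with r = 3/2 and p_e = 0.

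Now consider the cycle 0, 1, 5, 6, 2, 3, 7, 0 together with two copies of {0, 4}. This tour has one leaf. Choose a uniformly random rotation of it with probability 8/9, and the tour 2w with probability 1/9. Each edge of F has mean 5/9. Each edge of M is doubled with probability 2/9 + 1/9 = 1/3. Lemma 3 applies with r = 4/3. □

The point w is not orientable, and the reduction from the ATSP uses only orientable points. Restricting to these does not bring the constant below 3/2.

To *split* a vertex z of a digraph means to replace it with a 1-arc z⁻ → z⁺, so that the old arcs enter z⁻ and leave z⁺. We apply this to a two-level digraph of the kind used in [3].

**Theorem 2.** *For every odd m ≥ 3 there is an orientable half-integral fundamental point x with λ(x̂) ≥ 3/2 − 1/m.*

*Proof.* Take vertices u_i, z_i, v_i for i ∈ ℤ_m, with 1/2-arcs

$$u_i\to u_{i+1},\qquad v_{i+1}\to v_i,\qquad u_i\rightleftarrows z_i,\qquad z_i\rightleftarrows v_i .$$

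The underlying multigraph consists of two cycles joined by m doubled paths, and is 4-edge-connected. Split every vertex and forget the directions, obtaining x. The fractional edges run through

$$u_i^-,\ z_i^+,\ v_i^-,\ v_{i+1}^+,\ z_{i+1}^-,\ u_{i+1}^+,\ u_{i+2}^-,\ \dots$$

Since m is odd, they form a Hamilton cycle. The four arcs of the cut around {u_i, z_i} all occupy even positions in this sequence. By Lemma 1, x is fundamental, and it is clearly orientable.

Fix a leafless tour of x̂. For an unsplit vertex y, let d(y) count the fractional edges used at y⁻ and y⁺, with multiplicity. This number is even, and each of y⁻, y⁺ contributes at least 1. Call i *cheap* if d(u_i) = d(v_i) = 2.

Let i be cheap. The tour uses an arc entering z_i and an arc leaving it. Suppose both have u_i as their other end. Then u_i has no further edges. The cut around {u_i, z_i} forces two edges between z_i and v_i, and so v_i has no further edges either. This isolates {u_i, z_i, v_i}, which is impossible. The same argument applies with u_i and v_i exchanged.

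So the tour uses u_i → z_i → v_i or v_i → z_i → u_i. In the first case u_i⁺ and v_i⁻ have no other fractional edge, and both arcs between indices i and i + 1 are unused. In the second case both arcs between i − 1 and i are unused. By connectivity, at most one pair of consecutive indices has both arcs unused. Hence at most two indices are cheap, and

$$\sum_i \bigl(d(u_i)+d(v_i)\bigr)\ge 6m-4 .$$

The same linear function has value 4m at x̂. □

### 3.2. An upper bound below 2

We follow Wolsey's argument [10], but start from a connected graph that has no leaves. It is built with the matroid intersection argument that Boyd and Sebő [1] use for their rainbow 1-trees.

**Theorem 3.** *Every fundamental point x satisfies λ(x̂) ≤ 3/2 + √2/4.*

*Proof.* Let X ⊆ F be such that the components of F − X are paths with at most two edges, except possibly for one path with three or four edges. If the exceptional path exists, let v₀ be a central vertex of it. Otherwise choose v₀ arbitrarily. Let U be the set of vertices other than v₀ that X does not meet. No two vertices of U are adjacent on F. Thus the pairs F ∩ δ(u), for u ∈ U, are disjoint, and each has x-value 1.

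A *1-tree* is a spanning tree on the vertices other than v₀, together with two distinct edges at v₀. The 1-trees are the bases of a matroid, and x lies in its base polytope [7, 1]. The point x also lies in the polytope of the partition matroid that allows at most one edge from each of our pairs. By Edmonds' matroid intersection theorem [4], there is a random 1-tree T with mean x that has at most one edge in each pair. Comparing means shows that T always has exactly one edge in each pair, and always contains M.

The connected graph T ∪ X therefore has an edge of M and an edge of F at every vertex. Since x/2 has value at least 1 on every cut, it dominates a convex combination of edge sets whose odd-degree vertices are those of T ∪ X [5]. Adding a random such set gives a leafless tour K. Each edge of M is used once or twice, and twice with probability at most 1/2. If X is itself random, then

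$$E[K_e]\le \tfrac32x_e+(1-x_e)\Pr[e\in X]\qquad(e\in F). \tag{2}$$

It remains to choose X. Number the edges of F as e₁, …, e_n in cyclic order, and put

$$\beta=\frac{t}{1-t}\le1,\qquad q=\frac{3\beta^2}{1+2\beta^2}\le1 .$$

With probability q, let X be a uniformly random cyclic shift of {e₃, e₆, …, e_{3⌊n/3⌋}}. Otherwise let X be the heavy matching. Both choices have the required form.

The last term of (2), divided by x_e, is at most q/(3β) for a light edge and at most β(1 − 2q/3) for a heavy edge. Both quantities equal β/(1 + 2β²), which is at most √2/4. Lemma 3 completes the proof. □

Theorems 1 and 3, with [8] and [3], give the separation announced in the introduction.

**Corollary 1.** *σ\* < 3/2 ≤ λ\* ≤ 3/2 + √2/4 < 2 ≤ α\*.*

### 3.3. Points with small light value

For 0 < τ ≤ 1/2, let λ_τ be the supremum of λ(x̂) over fundamental points with t(x) ≤ τ.

**Theorem 4.** *For 0 < τ ≤ 1/2 and for every even k ≥ 2,*

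$$\sigma^*\le\lambda_\tau\le\frac{\sigma^*}{1-\tau},\qquad\qquad \lambda_{1/k}\ge\frac43+\frac1{36k+6}.$$

*In particular, the 4/3 conjecture holds if and only if λ_τ → 4/3 as τ → 0. If it holds, then λ_τ = 4/3 + Θ(τ).*

*Proof of the upper bound.* Let t(x) ≤ τ. Obtain y ∈ Q from x̂ by raising the heavy edges of F to 1. Subdivide every 1-edge of y into N edges of value 1. The cut constraints still hold, so σ\* times the new point dominates the mean of a random tour.

On each subdivided edge, the multiplicities have the same parity and at most one is zero. Replace them with one copy of the original edge if they are odd, and two copies if they are even. The resulting tour contains every 1-edge of y, and its mean is at most σ\*yN/(N − 1). There are finitely many tours with multiplicities at most 2, so we can pass to a limit as N → ∞. This gives a random tour with mean at most σ\*y that uses every 1-edge of y once or twice.

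Let p be the probability that the outer paths of a given gadget are doubled. Then 1 + p ≤ σ\*. Taking means in (1) gives 1 + p + 2σ\* ≥ 4, so p ≥ 3 − 2σ\*.

Replace each gadget with μ copies of its original edge. We obtain a tour of x that contains M and the heavy matching, and so is leafless. Lemma 3 applies with r = σ\*/(1 − τ). □

*Proof of the lower bounds.* We recall the construction of [2, Section 3.1], allowing any common denominator. Let y be a point of the STSP relaxation with ky integral, where k ≥ 2. Fix a closed Euler trail of the multigraph ky. Give each edge-end its own vertex, and give the edges of the multigraph value t = 1/k. Join two ends by an edge of value 1 − t when they are consecutive in a passage of the trail through a vertex. These light and heavy edges form a Hamilton cycle. Finally, join the k heavy edges at each original vertex v into a cycle C_v, using k edges of value 1. Call the resulting point x.

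To apply Lemma 1, consider a cut with no 1-edge. If it splits no C_v, it is a cut of y. If it splits two of them, its value is at least 4(1 − t) ≥ 2. If it splits only C_v, it contains two heavy edges, and we need a further value of 2t. There are two cases.

- One side of the cut lies within C_v. That side has at least two vertices, and their light edges are in the cut.
- The other original vertices are divided into nonempty sets A and B. The value between them is (y(δ(A)) + y(δ(B)) − 2)/2 ≥ 1 ≥ 2t.

So (i) holds. The cut around C_v satisfies (ii), and x is fundamental.

Contracting the cycles C_v with their gadgets shows that λ(x̂) ≥ σ(y). We may take y to be any extreme point and k to be arbitrarily large. Hence λ_τ ≥ σ\*.

For the last bound, apply the construction to the multigraph with k/2 copies of each of the eight edges of W/M. Label each edge-end with the vertex of W from which it comes. We want an Euler trail in which every passage joins labels i and i + 4. Its existence is a case of Kotzig's theorem [9], and is easy to see directly. Pair the ends across labels in any way. Whenever two of the resulting closed trails meet, exchange partners there to merge them. Choose the 1-edges so that they also join labels i and i + 4. The point x has 8k vertices, and x̂ has 4k gadgets.

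Let K be a leafless tour of x̂ with multiplicities at most 2. Let f_v count the edges of F used at v, and let L count the light edges used. Consider

$$\Phi(K)=\sum_v f_v+2\sum_{\text{gadgets}}(\mu'+\mu'')+L .$$

Measuring μ′ and μ″ on one fixed edge of each inner path makes Φ linear. Its value at x̂ is 8k + 16k + 4.

Let μ_v be the multiplicity of the outer path at v. The number f_v is positive and has the parity of μ_v. So f_v − μ_v is even and nonnegative. By (1),

$$\Phi(K)\ge 32k+\sum_v(f_v-\mu_v)+L .$$

The light edges project to a tour of W/M, so L ≥ 4. Thus Φ(K) ≥ 32k + 6 if some f_v exceeds μ_v.

Suppose instead that f_v = μ_v for all v. The sum of f_v over the vertices labelled i then equals the sum over those labelled i + 4. Heavy edges contribute equally to the two sums, and hence so do light edges. By connectivity, the contribution of the light edges is positive. So the projected light edges meet every vertex of W, and Lemma 4 gives L ≥ 6.

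In both cases Φ(K) ≥ 32k + 6. Finally, (32k + 6)/(24k + 4) = 4/3 + 1/(36k + 6). □

## 4. The reduction above 4/3

The proof of Theorem 14 in [2] works one point at a time. For an orientable fundamental point x, it shows that

$$\lambda(\hat x)\le\tfrac43\quad\Longrightarrow\quad\alpha(\hat x^A)\le\tfrac43 .$$

Corollary 1 already shows that 4/3 cannot be replaced by a constant in [1.854, 2). We now show that any relaxation of the hypothesis loses every conclusion below 2.

**Theorem 5.** *For every ε > 0 there is an orientable half-integral fundamental point x with*

$$\lambda(x)\le1+\varepsilon,\qquad \lambda(\hat x)\le\tfrac43+\varepsilon,\qquad \alpha(x^A)\ge2-\varepsilon,\qquad\alpha(\hat x^A)\ge2-\varepsilon .$$

Twice a half-integral ATSP point is a directed tour, so the constant 2 is best possible for half-integral points. We need the following lemma, which is proved after the theorem.

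**Lemma 5.** *For every ε > 0 there is a loopless digraph D, with all indegrees and outdegrees equal to 2, such that*

*(i) its underlying multigraph is the edge-disjoint union of two Hamilton cycles H₁ and H₂, where H₁ is not a directed cycle, and*

*(ii) the point with value 1/2 on every arc of D has α ≥ 2 − ε.*

*Proof of Theorem 5.* Take D from Lemma 5. Call a vertex *straight* if H₁ uses one entering arc and one leaving arc there, and *turning* otherwise. The cycle H₂ gives the same classification. By (i) there is a turning vertex.

Cut H₁ and H₂ at the turning vertices into directed paths. Viewed as arcs, these paths form a digraph on the turning vertices with all indegrees and outdegrees 2. It is connected because H₁ visits every vertex. An Euler trail of this digraph gives a closed directed Euler trail of D that follows H₁ or H₂ in each passage through a straight vertex.

*The point.* Fix an even ℓ ≥ 4. Suppose that the trail passes through v along arcs e, f and along arcs e′, f′, where e and e′ enter v. Replace v with a path v₁ ⇄ v₂ ⇄ ⋯ ⇄ v_ℓ. Let e enter v₁ and f leave v_ℓ, and let e′ enter v_ℓ and f′ leave v₁.

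Each H_j uses one of the pairs {e, f}, {e′, f′}, {e, e′}, {f, f′} at v. In every case it has one arc at each end of the new path. So H₁ and H₂ extend to edge-disjoint undirected Hamilton cycles, and the new underlying multigraph is 4-edge-connected.

Give every arc value 1/2, split every vertex, and let x be the undirected version. Each vertex v of D has become a ladder. Its rungs are the 1-edges v_i⁻v_i⁺, and its rails are

$$v_1^-,v_2^+,v_3^-,\dots,v_\ell^+\qquad\text{and}\qquad v_\ell^-,v_{\ell-1}^+,\dots,v_1^+ .$$

The first rail joins e to f and the second joins e′ to f′. The fractional edges therefore follow the Euler trail, and form a Hamilton cycle F. Each rail has an odd number of edges, so the arcs of D all lie in one perfect matching of F. The cut around a ladder then satisfies Lemma 1(ii), and 4-edge-connectivity gives (i). Thus x is an orientable fundamental point.

Contracting the ladders, with or without their gadgets, gives back the point of Lemma 5(ii). This proves both bounds on α.

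*The leafless tours.* We extend H₁ and H₂ to tours K₁ and K₂ of x. In each ladder choose i uniformly from {1, …, ℓ − 1}, using the same choice for both tours.

The cycle H_j arrives at one end of rung 1 and at one end of rung ℓ. From the first of these, follow rungs and rail edges alternately through rungs 1, …, i, and stop at a vertex a after crossing rung i. From the second, do the same through rungs ℓ, …, i + 1, and stop at a vertex b. Let ā and b̄ be the other ends of the rungs at a and b.

1. If a and b lie on the same rail, add the edge ab.
2. Otherwise add the edge a b̄, a second copy of the rung b̄ b, and two copies of the edge ā b.

In both cases the ladder is connected, and each of its vertices has even degree and at least two neighbors. So K_j is a leafless tour.

The cycles H₁ and H₂ arrive at complementary corners of the ladder. Their alternating paths therefore use complementary rail edges, and the same case occurs for both. In K₁ + K₂, each fractional edge is used exactly once, except that in case 2 the two edges between rungs i and i + 1 are used three times each.

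Put η = 1/(ℓ − 1), and let K be K₁ or K₂ with equal probability. Every fractional edge has mean at most 1/2 + η. Every rung is used once or twice, and twice with probability at most η. Hence λ(x) ≤ 1 + 2η.

Finally, choose K with probability 2/3 and the leafless tour 2x with probability 1/3. Fractional edges now have mean at most (2/3)(1 + η). Each rung is doubled with probability between 1/3 and 1/3 + 2η/3. Lemma 3 gives λ(x̂) ≤ (4/3)(1 + η). Taking ℓ large proves the theorem. □

The digraphs for Lemma 5 are a minor variant of those of Charikar, Goemans and Karloff [3], and part (ii) is essentially their theorem. We include a short proof for this variant.

*Proof of Lemma 5.* Fix d ≥ 2 and h ≥ 1. Let B₀ be a directed 2-cycle on two terminals. To build B_j, take d copies of B_{j−1}, called its *children*, with terminals (u_i, v_i) for 1 ≤ i ≤ d. Add new terminals u₀ = v₀ and u_{d+1} = v_{d+1}. For 0 ≤ i ≤ d add the arcs u_i → u_{i+1} and v_{i+1} → v_i, and call this pair *link i*. Obtain D from B_h by identifying its two terminals.

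We claim that the underlying multigraph of B_j splits into two Hamilton paths between its terminals. This is clear for B₀. For the induction step, one path starts with u₀u₁, crosses the first child to v₁, moves to v₂, crosses the second child to u₂, and so on. The other starts with v₀v₁ and uses the remaining edges. The first path follows its arc in link 0 forwards and its arc in link 1 backwards. This proves (i). It also shows that the point in (ii) is feasible.

For (ii), fix a directed tour and a copy of B_j with j ≥ 1. Let a_i and b_i be the multiplicities of u_i → u_{i+1} and v_{i+1} → v_i. By flow conservation on each child, a_i − b_i equals a constant ν, the net flow through the copy. The net flow through child i is a_{i−1} − a_i. Call a copy *active* if its net flow is nonzero.

Put z_i = min(a_i, b_i) − **1**[ν = 0]. By connectivity at most one link is unused. So z_i ≥ 0, except possibly for one index with z_i = −1. Hence at most Σz_i + 2 of the z_i are nonzero.

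Child i is active only if z_{i−1} ≠ z_i. The number N of active children is therefore at most 2Σz_i + 4. Since a_i + b_i = |ν| + 2·**1**[ν = 0] + 2z_i, we get

$$\sum_{i=0}^d(a_i+b_i)\ge(d+1)\bigl(2-\mathbf 1[\nu\ne0]\bigr)+N-4 .$$

Let π_j be the fraction of copies of B_j that are active. Let A_j be the average of a_i + b_i over all links of all these copies. Averaging the last inequality gives

$$A_j\ge2-\pi_j+\frac{d\,\pi_{j-1}-4}{d+1}\ge2-\pi_j+\pi_{j-1}-\frac5{d+1}.$$

Summing over j, we obtain

$$\frac1h\sum_{j=1}^hA_j\ge2-\frac1h-\frac5{d+1}.$$

The left side is a nonnegative linear function of the tour, and it equals 1 at the point in (ii). Take d and h large. □

The point in Lemma 5 becomes an average of two Hamilton cycles when directions are forgotten. Passing to the shortest-path metric of the linear function just used, we obtain a further consequence.

**Corollary 2.** *The metric ATSP relaxation still has integrality gap at least 2 if the vector (x_{ij} + x_{ji}) is required to satisfy every valid inequality for the symmetric traveling salesman polytope.*

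## 5. Remarks

Carr and Vempala observe that their reduction would work at any constant r for which the leafless decomposition uses every 1-edge once or twice. Here it matters that the mean equals r x̂ exactly. No constant has this property in general.

**Proposition 1.** *There is no r such that, for every fundamental point x, the vector r x̂ equals a convex combination of leafless tours that use each 1-edge once or twice.*

*Proof.* Such an r is at most 2. In the notation of Section 3.3, f_v ≥ μ_v in every tour, and both sides have mean r. So f_v = μ_v always.

If x is orientable, replacing each gadget with μ copies of its 1-arc then gives directed tours with mean r x^A. By Theorem 5, r = 2. Hence f_v = μ_v = 2 always, and in each tour all light edges have the same multiplicity.

Now take a point from Section 3.3 with k ≥ 3. This common multiplicity has mean 2/k < 1, so some tour has no light edge. That tour is disconnected, a contradiction. □

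Next we return to the permissive reading of "leafless", in which a vertex may have a single neighbor provided that its degree is at least 4. We do not know whether the lower bound 3/2 holds under this reading. The point ŵ is still a direct counterexample to the conjecture.

**Proposition 2.** *Under the permissive reading, the leafless ratio of ŵ is at least 51/38, which exceeds 4/3.*

*Proof.* Put cost 1 on the edges of F. Put cost 1 on the three edges of each outer path nearest to W, and cost 2 on three consecutive edges of each inner path. All other edges cost 0. Then ŵ costs 4 + 4·18 = 76.

In an admissible tour, three consecutive edges of an odd 1-path have total multiplicity at least 3. On an even 1-path the total is at least 6, since at most one edge is absent and the edges next to it on the path are used at least four times. By Lemma 2, each gadget costs at least 24.

If the edges used in F meet every vertex of W, they cost at least 6, by Lemma 4. Otherwise they cost at least 4, and some vertex of W is attached only through its outer path. The first edge of that path is used at least four times. By connectivity and parity, the next two are used at least twice each. That gadget therefore costs at least 26. In both cases the total cost is at least 102, and 102/76 = 51/38. □

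Finally, we have not determined λ\*. Our two lower-bound constructions give the same constant, and by Theorem 4 it is not exceeded when the light value is sufficiently small. This suggests that Wolsey's bound is the correct one for leafless tours.

**Conjecture 1.** *For every fundamental point x, the vector (3/2)x̂ is a convex combination of leafless tours. Equivalently, λ\* = 3/2.*

## References

[1] Boyd, S., Sebő, A.: The salesman's improved tours for fundamental classes. arXiv:1705.02385

[2] Carr, R., Vempala, S.: On the Held-Karp relaxation for the asymmetric and symmetric traveling salesman problems. Math. Program. **100**, 569–587 (2004)

[3] Charikar, M., Goemans, M.X., Karloff, H.: On the integrality ratio for the asymmetric traveling salesman problem. Math. Oper. Res. **31**, 245–252 (2006)

[4] Edmonds, J.: Submodular functions, matroids, and certain polyhedra. In: Combinatorial Structures and Their Applications, Gordon and Breach, 1970, pp. 69–87

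[5] Edmonds, J., Johnson, E.L.: Matching, Euler tours and the Chinese postman. Math. Program. **5**, 88–124 (1973)

[6] Goemans, M.X.: Worst-case comparison of valid inequalities for the TSP. Math. Program. **69**, 335–349 (1995)

[7] Held, M., Karp, R.M.: The traveling-salesman problem and minimum spanning trees. Oper. Res. **18**, 1138–1162 (1970)

[8] Karlin, A.R., Klein, N., Oveis Gharan, S.: A (slightly) improved bound on the integrality gap of the subtour LP for TSP. FOCS 2022; arXiv:2105.10043

[9] Kotzig, A.: Moves without forbidden transitions in a graph. Mat. Časopis **18**, 76–80 (1968)

[10] Wolsey, L.A.: Heuristic analysis, linear programming and branch and bound. Math. Program. Study **13**, 121–134 (1980)
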